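# SHARP BOUNDS ON EQUIVALENT KERNELS FOR CLUSTERED DESIGNS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The equivalent kernel of a smoothing spline behaves like a convolution kernel when the design density lies between two positive constants. For penalties of fixed order $m\ge2$, we determine how the $L^p$ norms and the Hölder bias of the associated smoother depend on the ratio $\rho$ of these constants. In particular, the worst Lebesgue constant has exact order $\rho^{(m-1)/(2m-1)}$. The method extends to unbounded densities. Suppose that the noise has finite variance, and that the smoothing parameter satisfies $h\to0$ and $nh^2\to\infty$. Then the spline estimator is uniformly consistent, for all regression functions with Hölder exponent $s$ and all densities in $L^q$, $1\le q<\infty$, that are bounded away from 0, if and only if $s\ge (m-1)/((2m-1)q)$. For cubic splines and $q=1$, the threshold is $1/3$.

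*Mathematics Subject Classification.* 34B27, 41A15, 62G08.
*Key words and phrases.* Spline smoothing, equivalent kernels, Lebesgue constants, unbounded design densities, determinantal point processes.

**1. Introduction.** Let $m\ge2$ be an integer and $h>0$. We are concerned with how peaks of the measurable function $w$ affect the Green's function $\mathfrak R_{wh}$ of

$$(1.1)\qquad \begin{aligned}&(-h^2)^m u^{(2m)}+wu=v\quad\text{on }(0,1),\\ &u^{(k)}(0)=u^{(k)}(1)=0,\quad m\le k\le 2m-1.\end{aligned}$$

Eggermont and LaRiccia [6] showed that $\mathfrak R_{wh}$ has the size, variation and decay of a convolution kernel whenever $0<w_1\le w\le w_2$. After dividing (1.1) by $w_1$ and renaming $h$, their hypothesis reads

$$(1.2)\qquad 1\le w(t)\le\rho,\quad\text{a.e. }t\in(0,1),$$

with $\rho=w_2/w_1$. We ask how fast bounds of this kind must deteriorate as $\rho$ grows, and what remains of them for unbounded $w$.

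The questions come from the regression model $Y_i=f_0(X_i)+D_i$, $1\le i\le n$. The design $\mathbf X_n=(X_1,\dots,X_n)$ is iid with a density on $(0,1)$. Given the design, the errors $D_i$ are uncorrelated, with mean 0 and variance $\sigma^2$. The smoothing spline $f^{nh}$ minimizes

$$(1.3)\qquad \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\|f^{(m)}\|^2$$

over the Sobolev space $W^{m,2}(0,1)$. The cubic spline is the case $m=2$.

*The smoother of a design.* Let $\mu$ be a finite measure on $[0,1]$ with at least $m$ points in its support. Let $\mathfrak R_{\mu h}$ be the reproducing kernel of $W^{m,2}(0,1)$ for the inner product

$$\langle f,g\rangle_{\mu h}=\int fg\,d\mu+h^{2m}\langle f^{(m)},g^{(m)}\rangle,$$

and put

$$(1.4)\qquad [S_{\mu h}f](x)=\int\mathfrak R_{\mu h}(x,y)f(y)\,d\mu(y).$$

Equivalently, $g=S_{\mu h}f$ is determined by

$$(1.5)\qquad h^{2m}\langle g^{(m)},\varphi^{(m)}\rangle=\int(f-g)\varphi\,d\mu\quad\text{for all }\varphi\in W^{m,2}(0,1).$$

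If $d\mu=w\,dt$, we write $w$ in place of $\mu$, and the kernel is the Green's function of (1.1). If $\mu_n$ is the empirical measure of the design, then $\mathbf E[f^{nh}\mid\mathbf X_n]=S_{\mu_nh}f_0$. The sup-norm stability of the smoother is measured by its *Lebesgue constant*,

$$(1.6)\qquad \Lambda(\mu,h)=\sup_x\int|\mathfrak R_{\mu h}(x,y)|\,d\mu(y).$$

*The constants.* The analysis in [6] rests on the operator $\mathcal I+\mathcal T_\lambda M$. In the normalization (1.2), $\mathcal T_\lambda$ is the smoother for the uniform density with parameter $\lambda=2^{1/(2m)}h$, and $M$ is multiplication by $2w-1$. Theorem 2 of [6] bounds the inverse of this operator on $L^2$ by $1+\rho$. Theorem 3 of [6] bounds it on every $L^p$ by an unspecified constant.

We find the exact order in $\rho$ for each $p$. It is $\rho$ for $p=1$, it is $\rho^{1/2}$ for $p=2$, and it is

$$(1.7)\qquad \rho^{(m-1)/(2m-1)}$$

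for $p=\infty$, which is the case of the Lebesgue constant. This last case is the delicate one. Energy estimates and the Cauchy–Schwarz inequality give only $\Lambda(w,h)\le C\rho^{1/2}$.

The extremal designs contain a cluster much narrower than $h$. The cluster is just heavy enough to dictate the $(m-1)$st derivative of the fit, and the fit then extrapolates over a distance of order $h$. The main work lies in showing that no arrangement of many clusters, on any number of scales, does worse.

*Uniform consistency.* The same mechanism shows what is lost without the upper bound in (1.2). Let $h\to0$ and $nh^2\to\infty$. We prove in Section 6 that the cubic smoothing spline is uniformly consistent for every design density bounded away from 0, provided $f_0$ is Hölder continuous with exponent $1/3$. For every smaller exponent, there are such a density and a function $f_0$ for which $\|f^{nh}\|_\infty\to\infty$ in probability.

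*Earlier work.* Equivalent kernels for uniform or smooth densities were studied by Silverman [16], Messer and Goldstein [11], Nychka [13] and Abramovich and Grinshtein [1]. Measurable densities satisfying (1.2) are treated in [6], with uniform error bounds in [7]. In these papers the density is fixed and bounded. To our knowledge, the sharp dependence on $\rho$ has not been determined before.

Uneven designs are known to harm other methods; see Nord [12] for spline interpolation and Seifert and Gasser [14] for local polynomials. Hou and Li [10] give counterexamples to Hölder bias bounds for kernel ridge regression, in which the kernel is perturbed rather than the design.

Our upper bound uses two existing tools. The first is Shadrin's theorem [15] on spline projections. The second is the fact that a penalized least squares fit is the average of interpolants over a determinantal random set of nodes. For finite designs this is due to Fanuel, Schreurs and Suykens [8]. See Tremblay et al. [17] for the point processes involved, and Ben-Tal and Teboulle [2] for the unpenalized version, which goes back to Jacobi. The exponent in (1.7) comes from a further step, in which the repulsion between the random nodes is balanced against the instability of interpolation at close nodes.

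*Remark 1.* For $m=1$ the Green's function is positive, so that $\Lambda(w,h)=1$. Throughout, $m\ge2$ is fixed. We do not determine leading constants, their dependence on $m$, or the best rate of exponential decay.

*Notations.* We write $\|\cdot\|_p$ for the Lebesgue $L^p$ norm and for the induced operator norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Total variation is denoted by $|\cdot|_{BV}$, and divided differences by $[z_0,\dots,z_k]f$. If $s=k+\eta$, with $k\ge0$ an integer and $0<\eta\le1$, then $|f|_s$ is the Hölder semi-norm of $f^{(k)}$ with exponent $\eta$. Also, $|f|_0=\|f\|_\infty$. The worst bias is

$$\operatorname{Bias}_s(\mu,h)=\sup\{\|f-S_{\mu h}f\|_\infty: f\in C[0,1],\ |f|_s\le1\}.$$

The positive constants $c$ and $C$ may change from line to line.

**2. The main theorem.** Here we state the sharp bounds and reduce them to two results on general design measures. Put

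$$\alpha(p)=\frac1p\quad(1\le p\le2),\qquad \alpha(p)=\frac{m-1+1/p}{2m-1}\quad(2\le p\le\infty).$$

Let $\mathfrak R^{(\ell)}_{wh}(x,y)$ denote the $\ell$th derivative with respect to $y$.

**Main theorem.** *Let $m\ge2$. There is a constant $C$, depending only on $m$, such that for all $\rho\ge1$, all $w$ satisfying (1.2) and all $0<h\le1$,*

$$\begin{aligned}
&\text{(a)}\quad \Lambda(w,h)\le C\rho^{(m-1)/(2m-1)};\\
&\text{(b)}\quad \|S_{wh}\|_p\le C\rho^{\alpha(p)},\quad \|(\mathcal I+\mathcal T_\lambda M)^{-1}\|_p\le C\rho^{\alpha(p)},&&1\le p\le\infty;\\
&\text{(c)}\quad \operatorname{Bias}_s(w,h)\le Ch^s\rho^{(m-1-s)/(2m-1)},&&0\le s\le m-1;\\
&\text{(d)}\quad \sup_{0<x<1}|h^\ell\mathfrak R^{(\ell)}_{wh}(x,\cdot)|_{BV}\le Ch^{-1}\rho^{(\ell-m)/(2m-1)},&&m\le\ell\le2m-1.
\end{aligned}$$

*Conversely, there are $c>0$ and $\rho_0$, depending only on $m$, with the following property. For each $\rho\ge\rho_0$ and each of these inequalities, there is a function $w$ with values in $\{1,\rho\}$ for which the reverse inequality holds, with $c$ in place of $C$, for all $0<h\le1$.*

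The main theorem of [6] covers the derivatives of order $\ell\le m$. By (d), no derivative of order $m<\ell\le 2m-1$ is kernel-like with constants independent of $\rho$.

The upper bounds involve the design only through a lower bound on its mass and through its concentration function,

$$Q_\mu(\delta)=\sup_t\mu([t,t+\delta]).$$

**Definition 1.** The measure $\mu$ is $(b,h)$-*spread* if $\mu(J)\ge bh$ for every closed interval $J\subset[0,1]$ of length $h/(2m+1)$.

**Theorem 1.** *Let $b>0$ and $0<\delta\le h\le1$, and let $\mu$ be $(b,h)$-spread. Then, for $0\le s\le m-1$,*

$$\operatorname{Bias}_s(\mu,h)\le C\delta^s\Big\{\Big(\frac h\delta\Big)^{m-1}+\Big(\frac\delta h\Big)^{m-1}\frac{Q_\mu(\delta)}h\Big\},$$

*where $C$ depends only on $m$ and $b$.*

The lower bounds come from a local statement, in which the design and the data outside a window $I$ are arbitrary.

**Theorem 2.** *There are $A,c_0>0$, depending only on $m$, with the following property. Let $h>0$, $0<\varepsilon\le1/2$, and*

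$$I=[x_0-H,x_0+H]\subset[0,1],\qquad J=[x_0,x_0+\varepsilon H],\qquad \nu=h^{-2m}H^{2m-1}\mu.$$

*Divide $J$ into $2m$ closed pieces of equal length. Suppose that $\nu(I\setminus J)\le3$, and that each piece has $\nu$-mass at least $A\varepsilon^{2-2m}$. Let $f$ be a bounded Borel function with $|f|\le1$ on $I$ and $f(t)=((t-x_0)/H)^{m-1}$ on $J$. Then*

$$\frac1{2H}\int_I|S_{\mu h}f|^2\,dt\ge c_0^2.$$

*Proof of the main theorem.* Write $S=S_{wh}$. We begin with two identities.

If $v=u+\mathcal T_\lambda Mu$, then $v-u$ solves (1.1) with right-hand side $(w-\frac12)v$. Hence

$$(\mathcal I+\mathcal T_\lambda M)^{-1}v=v-S\big((1-1/(2w))v\big).$$

The multiplier lies between $1/2$ and $1$, so

$$(2.1)\qquad \tfrac12\|S\|_p-1\le\|(\mathcal I+\mathcal T_\lambda M)^{-1}\|_p\le1+\|S\|_p.$$

Next, let $0<x<1$ and $u=\mathfrak R_{wh}(x,\cdot)$. For smooth $f$, the reproducing property gives $f(x)-Sf(x)=h^{2m}\langle u^{(m)},f^{(m)}\rangle$. Put $s=2m-1-\ell$. Integration by parts, with the boundary conditions in (1.1), turns the right-hand side into $\pm h^{2m}\int f^{(s)}du^{(\ell)}$. Therefore

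$$(2.2)\qquad h^{2m}|u^{(\ell)}|_{BV}=\sup\{|f(x)-Sf(x)|: f\text{ smooth},\ \|f^{(s)}\|_\infty\le1\}.$$

*The upper bounds.* The measure $w\,dt$ is $(1/(2m+1),h)$-spread, and $Q_w(\delta)\le\rho\delta$. Theorem 1 with $\delta=h\rho^{-1/(2m-1)}$ gives (c). The case $s=0$ gives (a), and (2.2) gives (d).

For (b), note that $\|S\|_\infty=\Lambda(w,h)$. Also, $S$ is a contraction on $L^2(w)$, so that $\|S\|_2\le\rho^{1/2}$. By the Riesz–Thorin theorem and (2.1), it remains to show that $\|S\|_1\le C\rho$. For this it suffices that $\|\mathfrak R_{wh}(x,\cdot)\|_1\le C$ for all $x$.

We use the standard cutoff argument. Rescale so that $h=1$ and the interval is $[0,T]$, with $T\ge1$. Let $u$ be the Green's function with pole $x$, and put

$$E(t)=\int_t^T\big(wu^2+|u^{(m)}|^2\big).$$

The Sobolev inequality and $w\ge1$ give $E(x)\le u(x)\le C$. For $x+1\le t\le T$, let $\chi$ increase smoothly from 0 to 1 on $[t-1,t]$. Since $\chi u$ vanishes at $x$, it is orthogonal to $u$ in the reproducing kernel inner product. Thus

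$$E(t)\le\Big|\int_{t-1}^tu^{(m)}(\chi u)^{(m)}\Big|\le C\int_{t-1}^t\big(u^2+|u^{(m)}|^2\big)\le C\{E(t-1)-E(t)\}.$$

So $E(x+j)$ decreases geometrically in $j$, and $\int_x^T|u|\le\sum_jE(x+j)^{1/2}\le C$. The interval $[0,x]$ is treated in the same way.

*The lower bounds.* For $k\ge0$ and $0<\varepsilon\le1/2$, define

$$(2.3)\qquad H_k=2^{-k-2},\quad I_k=[2H_k,4H_k],\quad J_k=[3H_k,(3+\varepsilon)H_k].$$

Fix a smooth $\psi$ with support in $(-1,2)$, such that $|\psi|\le2$ and $\psi(t)=t^{m-1}$ on $[0,1]$. Put

$$(2.4)\qquad f_k(t)=\varepsilon^{m-1}\psi\Big(\frac{t-3H_k}{\varepsilon H_k}\Big).$$

This function is supported in $I_k$, and

$$|f_k|\le 2\varepsilon^{m-1}\le1,\qquad \|f_k\|_p\le C\varepsilon^{m-1}(\varepsilon H_k)^{1/p},\qquad |f_k|_s\le C\varepsilon^{m-1}(\varepsilon H_k)^{-s}.$$

Given $h$, choose $k$ with $2H_k<h\le4H_k$. With $A_1=2m\,4^{2m}A$, Theorem 2 applies to $I_k$, $J_k$ and $f_k$ whenever

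$$(2.5)\qquad w\le1\text{ on }I_k\setminus J_k,\qquad w\ge A_1\varepsilon^{1-2m}\text{ on }J_k.$$

It gives $\|Sf_k\|_p\ge c_0H_k^{1/p}$ for $p\ge2$. If in addition $4\varepsilon^{m-1}\le c_0$, we conclude that

$$(2.6)\qquad \|S\|_p\ge c\,\varepsilon^{1-m-1/p}\quad(p\ge2),\qquad \|f_k-Sf_k\|_\infty\ge c\,h^s\varepsilon^{s-m+1}|f_k|_s.$$

For large $\rho$, take $\varepsilon=(A_1/\rho)^{1/(2m-1)}$, and let $w=\rho$ on all the $J_k$ and $w=1$ elsewhere. Then (2.6), (2.1) and (2.2) give every lower bound except (b) for $p<2$.

For that case, use the same construction of $w$ with $\varepsilon=1/\rho$. Write $H=H_k$, let $f$ be the indicator of $J_k$, and let $g=Sf$. Since $\int f^2w=H$, (1.5) gives

$$\|g\|_{wh}^2=\int_{J_k}gw\le H.$$

There is a smooth $\varphi$, supported in $I_k$ and equal to 1 on $J_k$, with $\|\varphi\|^2_{wh}\le CH$. From $\langle g,\varphi\rangle_{wh}=H$ we get $\|g\|_{wh}^2\ge cH$. Hence $g\ge c$ somewhere on $J_k$. Since $\|g'\|\le Ch^{-1}\|g\|_{wh}\le CH^{-1/2}$, we have $g\ge c/2$ on an interval of length comparable to $H$. Therefore

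$$\|g\|_p\ge cH^{1/p}=c\rho^{1/p}\|f\|_p,$$

and (2.1) completes the proof. $\square$

Theorem 1 is proved in Sections 3 and 4, and Theorem 2 in Section 5. Section 6 applies both to unbounded densities.

**3. Interpolation at arbitrary knots.** This section gives pointwise bounds for natural spline interpolation on an interval $[0,T]$. All constants depend only on $m$.

Let $Z=\{z_1<\dots<z_k\}\subset[0,T]$, with $k\ge m$. Let $I_Zf$ minimize $\|g^{(m)}\|$ among all $g\in W^{m,2}(0,T)$ that agree with $f$ on $Z$. We need three geometric quantities:

- $d(Z,x)$ is the distance from $x$ to the $m$th nearest point of $Z$.
- $\pi(Z,x)$ is the product of the distances from $x$ to the $m-1$ nearest points of $Z$. This also makes sense when $|Z|=m-1$.
- $N_Z(x,y)$ is the number of points of $Z$ strictly between $x$ and $y$.

Put $\tau_z(t)=(z-t)_+^{m-1}/(m-1)!$. If a functional $\varphi\mapsto\sum_{z\in Z}a_z\varphi(z)$ vanishes on polynomials of degree less than $m$, then it equals $\langle\sum a_z\tau_z,\varphi^{(m)}\rangle$. Its *Peano kernel* $\sum a_z\tau_z$ determines the coefficients $a_z$. These kernels form a space with basis $B_1,\dots,B_{k-m}$, where $B_j$ is the B-spline of order $m$ with knots $z_j,\dots,z_{j+m}$. In the usual normalization, $B_j\ge0$, $\sum B_j\le1$, and

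$$(3.1)\qquad \langle B_j,f^{(m)}\rangle=(m-1)!\,\big([z_{j+1},\dots,z_{j+m}]f-[z_j,\dots,z_{j+m-1}]f\big).$$

If $P_Z$ is the orthogonal projection onto this space, then $(I_Zf)^{(m)}=P_Zf^{(m)}$.

Fix $x$, and abbreviate $d=d(Z,x)$. Let $p$ be the polynomial of degree less than $m$ that interpolates $f$ at the $m$ points of $Z$ nearest to $x$. Let $\kappa$ be the Peano kernel of $f\mapsto f(x)-p(x)$. It vanishes if $x\in Z$. Otherwise, Newton's formula gives

$$(3.2)\qquad \kappa=\pm\frac{d\,\pi(Z,x)}{(m-1)!\,L}\,B,$$

where $B$ is the B-spline whose knots are $x$ and those $m$ points, and $L\ge d$ is the length of its support. In particular, $|\kappa|\le d^{m-1}$. Since $I_Zf$ has the same interpolating polynomial as $f$,

$$(3.3)\qquad I_Zf(x)=p(x)+\langle P_Z\kappa,f^{(m)}\rangle,\qquad f(x)-I_Zf(x)=\langle e_{Z,x},f^{(m)}\rangle,$$

where $e_{Z,x}=\kappa-P_Z\kappa$. By (3.2),

$$(3.4)\qquad K(Z,x)\stackrel{\rm def}{=}\|e_{Z,x}\|^2\le\|\kappa\|^2\le d(Z,x)\,\pi(Z,x)^2.$$

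Note that $K(Z,x)>0$ for $x\notin Z$.

We use Shadrin's theorem [15] in its matrix form; a shorter proof is given by von Golitschek [9]. *For the B-spline basis of the splines of order $m$ on any partition of a compact interval, the matrix*

$$G=\Big(\langle B_i,B_j\rangle\Big/\int B_i\Big)_{i,j}$$

*satisfies $\|G^{-1}\|_\infty\le C$, where $C$ depends only on $m$.*

**Lemma 1.** *There are $C$ and $\gamma\in(0,1)$ such that, for all $Z$ with $|Z|\ge m$, all $x\in[0,T]$ and all $f\in W^{m,2}(0,T)$,*

$$\begin{aligned}
&\text{(a)}\quad |f(x)-I_Zf(x)|\le C\,d(Z,x)^{m-1}\|f^{(m-1)}\|_\infty,\\
&\text{(b)}\quad |I_Zf(x)|\le C\,d(Z,x)^{m-1}\|f\|_\infty\sum_{y\in Z}\frac{\gamma^{N_Z(x,y)}}{\pi(Z\setminus y,y)}.
\end{aligned}$$

Part (a) is close to Volkov's result [18] that Shadrin's theorem also controls the $(m-1)$st derivative of a spline interpolant.

*Proof.* Suppose first that $k>m$. Our basis omits some B-splines at the two ends of the full basis on $[z_1,z_k]$. By a familiar argument, cf. [4], this does not increase $\|G^{-1}\|_\infty$. Indeed, $G$ is totally nonnegative [3], so the entries $b_{ij}$ of $G^{-1}$ satisfy $(-1)^{i+j}b_{ij}\ge0$. Deleting the first or last index $l$ replaces $b_{ij}$ by $b_{ij}-b_{il}b_{lj}/b_{ll}$. Both the new entry and the subtracted term obey the same sign rule, so $|b_{ij}|$ does not increase.

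Next we use Demko's principle [5]. The matrix $G$ is nonnegative, its row sums are at most 1, and $G_{ij}=0$ for $|i-j|\ge m$. So the similar matrix $(e^{\eta(i-j)}G_{ij})$ differs from $G$ by at most $e^{m|\eta|}-1$ in norm, and has a uniformly bounded inverse for small $|\eta|$. It follows that

$$|(G^{-1})_{ij}|\le C\gamma^{|i-j|}$$

for some $\gamma<1$.

Let $i_0$ be the number of knots in $[0,x]$. The numbers $\langle\kappa,B_i\rangle/\int B_i$ are bounded by $d^{m-1}$, and vanish for $|i-i_0|>2m$. Hence $P_Z\kappa=\sum c_jB_j$ with $|c_j|\le Cd^{m-1}\gamma^{|j-i_0|}$. By (3.1) and (3.3),

$$(3.5)\qquad |I_Zf(x)-p(x)|\le Cd^{m-1}\sum_{j=1}^{k-m+1}\gamma^{|j-i_0|}\,\big|[z_j,\dots,z_{j+m-1}]f\big|.$$

This holds trivially for $k=m$, when $I_Zf=p$.

Each divided difference in (3.5) is at most $\|f^{(m-1)}\|_\infty$ in absolute value. Also, (3.2) and the formula (3.1) for $B$ give $|f(x)-p(x)|\le 2d^{m-1}\|f^{(m-1)}\|_\infty$. This proves (a).

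For (b), use in (3.5) the bounds

$$\big|[z_j,\dots,z_{j+m-1}]f\big|\le\sum_{i=j}^{j+m-1}\frac{\|f\|_\infty}{\pi(Z\setminus z_i,z_i)},\qquad N_Z(x,z_i)\le|i-i_0|.$$

Finally, Lagrange's formula bounds $|p(x)|$ by $d^{m-1}\|f\|_\infty\sum 1/\pi(Z\setminus y,y)$. Here the sum runs over the $m$ nearest knots $y$, all of which have $N_Z(x,y)<m$. $\square$

**4. Smoothing as interpolation at random knots.** We now prove Theorem 1. Dilate $[0,1]$ to $[0,T]$, with $T=1/h$, and divide the measure by $h$. The smoothing parameter becomes 1, and the hypothesis becomes

$$(4.1)\qquad \mu(J)\ge b\quad\text{for every closed interval }J\subset[0,T]\text{ of length }1/(2m+1).$$

We write $S$ and $Q$ for the rescaled smoother and concentration function. Constants depend only on $m$ and $b$.

For $Z=(z_1,\dots,z_k)$, $k\ge m$, put

$$\Gamma(Z)=(-1)^m\det\begin{bmatrix}U&V\\V^T&0\end{bmatrix},\qquad U_{ij}=\langle\tau_{z_i},\tau_{z_j}\rangle,\quad V_{il}=z_i^l\quad(0\le l<m).$$

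This function is symmetric, and vanishes if two points coincide. For $k=m$ it is the square of the Vandermonde determinant $\Delta(Z)$.

Adding a point $y$ to a set $Z$ of distinct points multiplies $\Gamma$ by a Schur complement. By Lagrange multipliers, that complement is the minimum of $\|\tau_y-\sum a_z\tau_z\|^2$ subject to $\sum a_zz^l=y^l$ for $0\le l<m$. This minimum is $K(Z,y)$, and so

$$(4.2)\qquad \Gamma(Z\cup y)=\Gamma(Z)K(Z,y).$$

In particular, $\Gamma$ is nonnegative and grows at most geometrically in $k$. Thus

$$\Omega=\sum_{k\ge m}\frac1{k!}\int\Gamma\,d\mu^{\otimes k}$$

is finite and positive. From now on, $Z$ is the random set whose distribution on $k$-tuples is $\Gamma\,d\mu^{\otimes k}/(k!\,\Omega)$. On sets $Z'$ of $m-1$ points, define the measure

$$d\omega=\frac{\Delta^2\,d\mu^{\otimes(m-1)}}{(m-1)!\,\Omega}.$$

Symmetry and (4.2) give a formula of Georgii–Nguyen–Zessin type. For $F\ge0$,

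$$(4.3)\qquad \begin{aligned}\mathbf E\sum_{y\in Z}F(Z\setminus y,y)&=\mathbf E\int F(Z,y)K(Z,y)\,d\mu(y)\\&\quad+\iint F(Z',y)\,\pi(Z',y)^2\,d\mu(y)\,d\omega(Z').\end{aligned}$$

The integrals exclude $y\in Z$ and $y\in Z'$, respectively. The two terms on the right are the contributions of $|Z|>m$ and $|Z|=m$ to the left-hand side.

The next lemma is the identity of [8], for a general measure.

**Lemma 2.** *For $f\in W^{m,2}(0,T)$, we have $Sf=\mathbf E[I_Zf]$.*

*Proof.* By (3.3) and (3.4), the functions $I_Zf$ are bounded in $W^{m,2}$, uniformly in $Z$. So $g=\mathbf E[I_Zf]$ is well defined.

Let $|Z|>m$, and write $\langle P_Zf^{(m)},\varphi^{(m)}\rangle=\sum_{y\in Z}a_y\varphi(y)$. For $y\in Z$, the operator $P_Z-P_{Z\setminus y}$ is the projection onto the span of $e_{Z\setminus y,y}$. The functional with this Peano kernel has coefficient 1 at $y$. Hence, by (3.3),

$$a_y=\frac{f(y)-I_{Z\setminus y}f(y)}{K(Z\setminus y,y)}.$$

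For $|Z|=m$ we have $P_Z=0$. Now (4.3), applied to positive and negative parts, yields

$$\langle g^{(m)},\varphi^{(m)}\rangle=\mathbf E\int(f-I_Zf)\varphi\,d\mu=\int(f-g)\varphi\,d\mu.$$

This is (1.5). $\square$

We must also know that $Z$ rarely leaves long stretches nearly empty. Fix $x\in[0,T]$, and put

$$r_j=\sup\{|y-x|: y\in[0,T],\ N_Z(x,y)\le j\}.$$

Then $r_j$ increases with $j$, and $d(Z,x)\le r_m$.

**Lemma 3.** *Under (4.1), $\mathbf E[r_j^m]\le C(1+j)^m$ for all $j\ge0$.*

*Proof.* We first show that every open interval $I\subset[0,T]$ of length 1 satisfies

$$(4.4)\qquad \mathbf P[Z\cap I\ne\emptyset]\ge c.$$

Divide $I$ into $2m+1$ equal pieces. Let $f$ be a translate of a fixed smooth function, equal to 1 on the third piece and supported in the interior of the union of the second, third and fourth. Put $g=Sf$.

By (4.1), the closures of the odd-numbered pieces contain points $t_0,\dots,t_m$ at which $|f-g|^2\le b^{-1}\int|f-g|^2d\mu$. These points are at least $1/(2m+1)$ apart. Therefore

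$$1\le\big|[t_0,\dots,t_m]f\big|^2\le C\Big\{\int|f-g|^2d\mu+\|g^{(m)}\|^2\Big\}.$$

By (1.5) and Lemma 2, the expression in braces equals

$$\langle g^{(m)},f^{(m)}\rangle=\mathbf E\|P_Zf^{(m)}\|^2.$$

This is at most $\|f^{(m)}\|^2\,\mathbf P[Z\cap I\neq\emptyset]$, because $I_Zf=0$ when $Z$ misses $I$. So (4.4) holds.

Now let $J\subset[0,T]$ be an open interval of length $t$. For $1/2\le\theta\le1$, multiply $\mu$ by $\theta$ on $J$. Let $\Omega(\theta)$ and $\mathbf E_\theta$ be the resulting normalizing constant and expectation. The new measure satisfies (4.1) with $b/2$, so (4.4) gives

$$\theta\,\Omega'(\theta)/\Omega(\theta)=\mathbf E_\theta|Z\cap J|\ge c\lfloor t\rfloor.$$

Integrating over $\theta$, we find

$$\mathbf E\,2^{-|Z\cap J|}=\Omega(1/2)/\Omega(1)\le2^{-c\lfloor t\rfloor}.$$

If $r_j>t$, then one of the intervals $(x-t,x)$ and $(x,x+t)$ lies in $[0,T]$ and contains at most $j$ knots. Hence $\mathbf P[r_j>t]\le2^{j+1-c\lfloor t\rfloor}$, and the lemma follows. $\square$

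*Proof of Theorem 1.* Lemmas 1(a), 2 and 3 give at once

$$(4.5)\qquad \|f-Sf\|_\infty\le C\|f^{(m-1)}\|_\infty,\qquad f\in W^{m,2}(0,T).$$

We claim that, for $0<\varepsilon\le1$,

$$(4.6)\qquad \|Sf\|_\infty\le C\{\varepsilon^{1-m}+\varepsilon^{m-1}Q(\varepsilon)\}\|f\|_\infty,\qquad f\in C[0,T].$$

It suffices to consider smooth $f$. By Lemmas 1(b) and 2, we must bound

$$\mathbf E\sum_{y\in Z}\frac{d(Z,x)^{m-1}\gamma^{N_Z(x,y)}}{\pi(Z\setminus y,y)}.$$

Call the knot $y$ *crowded* if $\pi(Z\setminus y,y)<\varepsilon^{m-1}$. We split the sum into three parts.

*Knots that are not crowded.* Each value of $N_Z(x,y)$ occurs for at most three knots $y$. So these terms contribute at most $C\varepsilon^{1-m}\mathbf E[r_m^{m-1}]\le C\varepsilon^{1-m}$.

*Crowded knots, with $|Z|>m$.* Put $W_Z=\{y:0<\pi(Z,y)<\varepsilon^{m-1}\}$. Adding a point does not increase $d(Z,x)$. So, by (4.3), the contribution is at most

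$$\mathbf E\Big[d(Z,x)^{m-1}\int_{W_Z}\gamma^{N_Z(x,y)}\frac{K(Z,y)}{\pi(Z,y)}\,d\mu(y)\Big].$$

Here the repulsion between knots cancels the small denominator. If $y\in W_Z$ and $N_Z(x,y)=j$, then (3.4) gives

$$\frac{K(Z,y)}{\pi(Z,y)}\le\varepsilon^{m-1}d(Z,y)\le\varepsilon^{m-1}\big(|y-x|+d(Z,x)\big)\le2\varepsilon^{m-1}r_{j+m}.$$

For given $j$, such points $y$ lie in at most two components of $[0,T]\setminus Z$, and within distance $\varepsilon$ of $Z$. Their total mass is therefore at most $4Q(\varepsilon)$. By Lemma 3, the contribution is bounded by

$$8\varepsilon^{m-1}Q(\varepsilon)\sum_{j\ge0}\gamma^j\,\mathbf E[r_{j+m}^m]\le C\varepsilon^{m-1}Q(\varepsilon).$$

*Crowded knots, with $|Z|=m$.* Let $|\omega|$ be the total mass of $\omega$. By (4.3), the contribution is at most

$$T^{m-1}\int\!\!\int_{W_{Z'}}\pi(Z',y)\,d\mu(y)\,d\omega(Z')\le2m\,T^{m-1}|\omega|\,\varepsilon^{m-1}Q(\varepsilon).$$

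Any $m-1$ points leave a gap of length at least $T/m$ in $[0,T]$. The middle half of this gap has mass at least $b$, and there $\pi(Z',y)\ge(T/4m)^{m-1}$. Using (4.3) once more,

$$m\ge m\,\mathbf P[|Z|=m]=\iint\pi(Z',y)^2\,d\mu\,d\omega\ge c\,T^{2m-2}|\omega|.$$

Since $T\ge1$, this gives $T^{m-1}|\omega|\le C$. So (4.6) is proved.

The case $s=0$ of the theorem follows from (4.6). Let $s=k+\eta\le m-1$, with $0<\eta\le1$. Extend $f$ beyond the endpoints by its Taylor polynomials of degree $k$. Convolve it, at scale $\varepsilon$, with a smooth compactly supported kernel that reproduces polynomials of degree less than $m$. The result $f_\varepsilon$ satisfies

$$\|f-f_\varepsilon\|_\infty\le C\varepsilon^s|f|_s,\qquad \|f_\varepsilon^{(m-1)}\|_\infty\le C\varepsilon^{s-m+1}|f|_s.$$

Applying (4.5) to $f_\varepsilon$ and (4.6) to $f-f_\varepsilon$, we get

$$\|f-Sf\|_\infty\le C\varepsilon^s\{\varepsilon^{1-m}+\varepsilon^{m-1}Q(\varepsilon)\}|f|_s.$$

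Take $\varepsilon=\delta/h$ and undo the scaling. $\square$

**5. The effect of a single cluster.** The lower bound needs only a local energy estimate.

*Proof of Theorem 2.* Change variables so that $I=[-1,1]$ and $J=[0,\varepsilon]$. Norms are taken over $I$. By (1.5), the function $g=S_{\mu h}f$ satisfies

$$(5.1)\qquad \langle g^{(m)},\varphi^{(m)}\rangle=\int(f-g)\varphi\,d\nu$$

for all $\varphi\in W^{m,2}$ with compact support in $(-1,1)$. We may assume that $\|g\|\le1$.

Put $u=g-t^{m-1}$ and $v=f-t^{m-1}$. Then $\|u\|\le3$ and $|v|\le2$ on $I$, and $v=0$ on $J$. Fix a smooth $\zeta$ with compact support in $(-1,1)$, such that $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$. Taking $\varphi=\zeta^{2m}u$ in (5.1), and using $uv\le(u^2+v^2)/2$, we obtain

$$(5.2)\qquad \langle u^{(m)},(\zeta^{2m}u)^{(m)}\rangle+\frac12\int\zeta^{2m}u^2d\nu\le\frac12\int_I v^2d\nu\le6.$$

Let $a_k=\|\zeta^ku^{(k)}\|$. By Leibniz's rule, the first term in (5.2) is at least $a_m^2-Ca_m\sum_{k<m}a_k$. Integration by parts gives

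$$a_k^2\le a_{k-1}(a_{k+1}+Ca_k),\qquad 1\le k<m.$$

By induction, $a_k\le\eta a_m+C_\eta a_0$ for every $\eta>0$ and $k<m$. Consequently,

$$(5.3)\qquad \int_{-1/2}^{1/2}|g^{(m)}|^2dt+\int_Ju^2d\nu\le C_1,$$

where $C_1$ depends only on $m$.

By (5.3), each piece of $J$ contains a point at which $|u|\le(C_1/A)^{1/2}\varepsilon^{m-1}$. Choose such points $t_1,\dots,t_m$ in the odd-numbered pieces. They are at least $\varepsilon/(2m)$ apart, so

$$\big|[t_1,\dots,t_m]u\big|\le m(2m)^{m-1}(C_1/A)^{1/2}.$$

Fix $A$ so that the right-hand side is at most $1/2$. Then $[t_1,\dots,t_m]g\ge1/2$, and hence $g^{(m-1)}\ge1/2$ at some point of $J$.

Finally, the interpolation inequality on $[-1/2,1/2]$ and (5.3) give

$$\tfrac12\le\max_{|t|\le1/2}|g^{(m-1)}(t)|\le\eta\,C_1^{1/2}+C_\eta\|g\|.$$

With $\eta=1/(4C_1^{1/2})$, this shows that $\|g\|\ge c$. $\square$

**6. Unbounded design densities.** We now replace the upper bound on the density by the condition $w\in L^q(0,1)$, where $1\le q<\infty$. In this section, $w$ is a probability density, so $q=1$ imposes no restriction. Put

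$$(6.1)\qquad s_*=\frac{m-1}{(2m-1)q},\qquad a=\frac{(2m-1)q}{(2m-1)q-1}.$$

**Theorem 3.** *Let $m\ge2$, $1\le q<\infty$ and $0\le s\le m-1$. Let $\mathcal W$ be the set of probability densities with $w\ge1/2$ and $\|w\|_q\le2$. There are $c,C>0$, depending only on $m$ and $q$, such that for all sufficiently small $h$,*

$$c\,h^{a(s-s_*)}\le\sup_{w\in\mathcal W}\operatorname{Bias}_s(w,h)\le C\,h^{a(s-s_*)}.$$

The exponent equals $s-(a-1)(m-1-s)$. So the customary order $h^s$ survives at $s=m-1$, and is lost for every smaller $s$.

*Proof.* Hölder's inequality gives $Q_w(\delta)\le2\delta^{1-1/q}$. For $\delta=h^a$, one checks that

$$(6.2)\qquad \delta^s(h/\delta)^{m-1}=\delta^s(\delta/h)^{m-1}\,\delta^{1-1/q}/h=h^{a(s-s_*)}.$$

The upper bound now follows from Theorem 1.

For the lower bound, take $k$ with $2H_k<h\le4H_k$, and let $\varepsilon=Lh^{a-1}$ in (2.3). Let $v$ equal $A_1\varepsilon^{1-2m}$ on $J_k$ and 0 elsewhere. Then $\|v\|_q^q\le A_1^qL^{1-(2m-1)q}$, so $\|v\|_q\le1/2$ for a suitable constant $L$. The density $w=v+1-\int v$ belongs to $\mathcal W$ and satisfies (2.5). For small $h$, (2.6) gives the result. $\square$

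Theorems 1 and 2 hold for general measures, so they also apply to the empirical measure of the design. This gives the threshold for the estimator itself.

**Theorem 4.** *Let $m\ge2$, $1\le q<\infty$ and $0<s\le1$. Consider the regression model of Section 1, and let $h_n\to0$ with $nh_n^2\to\infty$.*

(a) *Let $s\ge s_*$. If the design density is in $L^q$ and bounded away from 0, and $|f_0|_s<\infty$, then $\|f^{nh_n}-f_0\|_\infty\to0$ in probability.*

(b) *Let $s<s_*$. There are a density $w\in L^q$ bounded away from 0, a function $f_0$ with $|f_0|_s<\infty$, and a constant $c>0$, none depending on the sequence $h_n$, such that $\|f^{nh_n}\|_\infty\to\infty$ in probability. Moreover, with probability tending to 1,*

$$(6.3)\qquad \inf_{h\ge h_n}\|f^{nh}-f_0\|_\infty\ge c,\qquad \inf_{h>0}\big\|\mathbf E[f^{nh}\mid\mathbf X_n]-f_0\big\|_\infty\ge c.$$

Thus, in case (b), no data-driven choice of $h\ge h_n$ is uniformly consistent, and no $h>0$ removes the conditional bias.

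*Proof.* Let $d\mu=w\,dt$, with $w\ge w_1>0$. By Kolmogorov's theorem, $|\mu_n(J)-\mu(J)|=O_P(n^{-1/2})=o_P(h_n)$, uniformly over intervals $J$. So, with probability tending to 1,

$$(6.4)\qquad \mu_n\text{ is }\Big(\frac{w_1}{4m+2},h_n\Big)\text{-spread},\qquad Q_{\mu_n}\le Q_\mu+h_n.$$

We work on this event.

*The noise.* For $g\in W^{m,2}(0,1)$,

$$(6.5)\qquad \|g\|_\infty^2\le Ch_n^{-1}\|g\|^2_{\mu_nh_n}.$$

Indeed, by (6.4), every interval of length $h_n$ contains $m$ points, at least $h_n/(2m+1)$ apart, at which $g^2\le Ch_n^{-1}\int g^2d\mu_n$. On that interval, $g$ differs from its interpolating polynomial at these points by at most $Ch_n^{m-1/2}\|g^{(m)}\|$. This proves (6.5), and with it $\mathfrak R_{\mu_nh_n}(x,x)\le C/h_n$.

The function

$$\xi^h=f^{nh}-S_{\mu_nh}f_0=\frac1n\sum_{i=1}^nD_i\,\mathfrak R_{\mu_nh}(X_i,\cdot)$$

represents the functional $\varphi\mapsto n^{-1}\sum D_i\varphi(X_i)$ in the inner product $\langle\cdot,\cdot\rangle_{\mu_nh}$. Since the norms $\|\cdot\|_{\mu_nh}$ increase with $h$, the dual norm $\|\xi^h\|_{\mu_nh}$ decreases. Hence

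$$\sup_{h\ge h_n}\|\xi^h\|_\infty^2\le Ch_n^{-1}\|\xi^{h_n}\|^2_{\mu_nh_n}.$$

The conditional expectation of the right-hand side is at most $C\sigma^2/(nh_n^2)$. Therefore

$$(6.6)\qquad \sup_{h\ge h_n}\|\xi^h\|_\infty\longrightarrow0\quad\text{in probability}.$$

*Part* (a). We may assume that $s=s_*$. The integral of $w^q$ is absolutely continuous, so $Q_\mu(\delta)=o(\delta^{1-1/q})$ as $\delta\to0$. Fix $L\ge1$, and apply Theorem 1 to $\mu_n$ with $\delta=Lh_n^a$, which is at most $h_n$ for large $n$. By (6.2) and (6.4),

$$\|S_{\mu_nh_n}f_0-f_0\|_\infty\le C\{L^{s-m+1}+o(1)\}\,|f_0|_s.$$

Since $s<m-1$ and $L$ is arbitrary, (a) follows from (6.6).

*The example for part* (b). The inequality $s<s_*$ allows us to choose $\theta$, and then $\tau>0$, such that

$$\frac s{m-1-s}<\theta<\frac1{(2m-1)q-1},\qquad \theta\big((2m-1)q-1\big)+\tau q<1.$$

Use (2.3) and (2.4) with $\varepsilon=\varepsilon_k=H_k^\theta$, for $k\ge k_0$. Here $k_0\ge1$ is so large that $\varepsilon_{k_0}\le1/2$. Let

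$$w=w_1H_k^{-\tau}\varepsilon_k^{1-2m}\ \text{ on }J_k\quad(k\ge k_0),\qquad w=w_1\ \text{ elsewhere}.$$

The choice of $\theta$ and $\tau$ makes $\int w^q$ finite. We fix $w_1\in(0,1]$ so that $\int w=1$. Put

$$f_0=\sum_{k\ge k_0}\beta_kf_k,\qquad \beta_k=(\varepsilon_kH_k)^s\varepsilon_k^{1-m}=H_k^{s-\theta(m-1-s)}.$$

The summands have disjoint supports and bounded semi-norms $|\cdot|_s$, so $|f_0|_s<\infty$. Moreover, $\beta_k\to\infty$, and $f_0$ is not Lipschitz.

Let $l=l(n)$ be the largest index with $H_l\ge1/(n\log n)$. With probability tending to 1, the following statements hold.

(i) $\mu_n(I_k\setminus J_k)\le3H_k$ for all $k\ge k_0$ with $4H_k\ge(\log n)/n$.

(ii) For $k_0\le k\le l$, each of the $2m$ pieces of $J_k$ has $\mu_n$-mass at least $w_1H_k^{1-\tau}\varepsilon_k^{2-2m}/(4m)$, which is half of its expectation.

(iii) $\mu_n(I_l\setminus J_l)=0$.

Indeed, by Chebyshev's inequality, (i) fails with probability at most $\sum 2/(nH_k)\le C/\log n$, the sum being over the indices in (i). Likewise, (ii) fails with probability at most

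$$\frac Cn\sum_{k\le l}H_k^{\tau-1}\le\frac{C(n\log n)^{1-\tau}}n.$$

Statement (iii) fails with probability at most $2nH_l\le4/\log n$.

*The three ranges of $h$.* Assume (i)–(iii), and let $h_0$ be a small constant.

If $(\log n)/n\le h\le h_0$, take $k$ with $2H_k<h\le4H_k$. In the notation of Theorem 2, $\nu(I_k\setminus J_k)\le3$, and each piece of $J_k$ has $\nu$-mass at least $cH_k^{-\tau}\varepsilon_k^{2-2m}$. This exceeds $A\varepsilon_k^{2-2m}$ if $h_0$ is small enough.

If $h<(\log n)/n$, take $k=l$. Then $\nu(I_k\setminus J_k)=0$. Since $H_k/h\ge(\log n)^{-2}$, each piece has $\nu$-mass at least $c(\log n)^{-4m}H_k^{-\tau}\varepsilon_k^{2-2m}$. This exceeds $A\varepsilon_k^{2-2m}$ for large $n$.

In both cases, Theorem 2 applies to $f_0/\beta_k$, which equals $f_k$ on $I_k$. It gives

$$(6.7)\qquad \|S_{\mu_nh}f_0\|_\infty\ge c_0\beta_k.$$

For $h=h_n$, the index $k$ tends to infinity. So (6.7) and (6.6) show that $\|f^{nh_n}\|_\infty\to\infty$ in probability. If $h_0$ is small enough and $n$ is large, (6.7) also gives $\|S_{\mu_nh}f_0-f_0\|_\infty\ge1$ for all $h\le h_0$.

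Finally, if $h>h_0$, then (1.5) shows that $S_{\mu_nh}f_0$ lies in the set

$$\{g\in W^{m,2}(0,1):\|g^{(m)}\|\le h_0^{-m}\|f_0\|_\infty\}.$$

This set is closed in $C[0,1]$ and consists of Lipschitz functions, so it has positive distance from $f_0$. This proves the second inequality in (6.3). The first follows from (6.6), after halving $c$. $\square$
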